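\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,booktabs}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A sharp lower bound on the step size in time-varying generalized Nash equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online primal-dual equilibrium seeking in strongly monotone games whose full row rank constraint matrix varies in time. We show that the step size must then be bounded from below, and we compute the bound. If the matrix changes by a relative amount $\varepsilon\le2$ every $K$ iterations, the smallest step size that guarantees tracking is, to leading order in $\varepsilon/K$,
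\[
\frac{3\varepsilon^2}{\mu_F\,(6K^2-\varepsilon^2(K^2-1))},
\]
where $\mu_F$ is the strong monotonicity constant. For arbitrary changes it is asymptotic to $6/(\mu_FK^2)$. With smaller steps, the iterates can diverge even if the equilibrium does not move. The same threshold governs a fully-distributed algorithm, regardless of the network. Finally, for matrices that switch within a given set, the lower bound disappears if and only if every matrix in the convex hull of the set has full row rank.
\end{abstract}

\section{Introduction}

In a generalized Nash equilibrium (GNE) problem, self-interested agents must jointly satisfy some shared constraints. When the problem is solved online, the constraints can change while the algorithm runs. Demands and capacities change their right-hand side. Efficiencies, routing fractions and linearized network sensitivities change their \emph{matrix}.

Changes of the first kind are well understood. Bianchi, Benenati and Grammatico \cite{BBG} showed that, for a strongly monotone game with full row rank constraints $Ax=b$, the Karush--Kuhn--Tucker (KKT) operator is strongly monotone in a weighted norm. It follows that the primal-dual pseudo-gradient method tracks a moving equilibrium for every sufficiently small step size $\alpha$ and every number $K$ of iterations per sample. For optimization in continuous time, related results are in \cite{QuLi,CJB,Davydov}. In all these works the norm depends on $A$, and $A$ is constant. The matrix is also constant in the recent convex analysis of \cite{VC}. General time-varying constraints can be handled by regularizing the dual variable \cite{Tang}, but this biases the solution.

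For a varying matrix $A_t$, two remedies are suggested without analysis in \cite[Rem.~2]{BBG}: take $K$ large, or assume that $ZA_t^\top$ is uniformly positive definite for a fixed matrix $Z$. If the matrix changes by a relative amount $\varepsilon$ per sample, the usual dwell-time argument, which offsets each change of norm by $K$ contraction steps, needs $\alpha$ at least of order $\varepsilon/K$. One may suspect that such a lower bound is an artifact of the proof. Indeed, the continuous-time dynamics are nonexpansive in the Euclidean norm, however $A_t$ varies. We therefore ask: \emph{can the step size be too small, and if so, how small can it be?}

The closest results that we know of come from adaptive control. Morgan and Narendra \cite{MN} characterized the asymptotic stability of linear continuous-time systems with the same skew-symmetric coupling, via integrals of the coupling matrix. The criterion of Riedle and Kokotovi\'c \cite{RK,KRP}, and discrete-time averaging \cite{BFS}, show that a regressor of high frequency can destabilize a linear loop with small adaptation gain. For $K=1$, our divergent example is an instance of this mechanism. These criteria concern a given signal and a linear plant, whereas we need a guarantee for all nonlinear games and all sequences of matrices. Divergence under periodic payoff matrices is also known for optimistic gradient methods in bilinear games \cite{Feng}, which are not strongly monotone.

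\emph{Contribution:} We answer the question for the algorithms of \cite{BBG}. To our knowledge, this is the first sharp tracking condition for time-varying constraint matrices. The results are as follows:
\begin{enumerate}
\item We prove tracking under an explicit condition that allows step sizes of order $(\varepsilon/K)^2$ instead of $\varepsilon/K$. The condition does not involve the smallest singular value of $A_t$ (Section~\ref{sec:track}).
\item We show that the condition is asymptotically exact, including its constant: below it, a game with two agents and one rotating constraint diverges. We also find, up to universal factors, the least $K$ for which some step size works (Section~\ref{sec:div}).
\item We characterize the sets of matrices within which arbitrary switching is tolerated by small step sizes. The criterion is strictly weaker than the existence of a common weighted norm. When it fails, divergence occurs for all cost functions (Section~\ref{sec:hull}).
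\item We show that the threshold is unchanged under partial-decision information (Section~\ref{sec:partial}).
\end{enumerate}

\emph{Notation:} $|\cdot|$ is the Euclidean norm or the induced matrix norm; $\col$, $\diag$ and $\conv$ denote stacked vectors, block diagonal matrices and convex hulls. For a sequence $(u^k)_{k\in\N}$, with $0\in\N$, we write $\Delta u^k=u^{k+1}-u^k$, $\|u\|_{\mc K}^2=\sum_{k\in\mc K}|u^k|^2$ for $\mc K\subseteq\N$, and $\|u\|=\|u\|_\N$.

\section{Mathematical setup}

At each sample $t\in\N$, the agents $i\in\mc I=\{1,\dots,N\}$ face the game
\[
(\forall i\in\mc I)\quad \min_{x_i\in\R^{n_i}}J_i^t(x_i,x_{-i})\quad\text{s.t.}\quad A_tx=b^t,
\]
where $x=\col((x_i)_{i\in\mc I})\in\R^n$, $A_t=[A_{1,t},\dots,A_{N,t}]\in\R^{m\times n}$ and $b^t=\sum_ib_i^t$.

\begin{assumption}[Strong monotonicity]\label{a:F}
Each $J_i^t$ is continuously differentiable in $x_i$. For all $t$, the pseudo-gradient $F^t=\col((\nabla_{x_i}J_i^t)_{i\in\mc I})$ is $\mu_F$-strongly monotone and $\ell_F$-Lipschitz, with $\mu_F>0$. \hfill$\square$
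\end{assumption}

\begin{assumption}[Full rank constraints]\label{a:A}
For all $t$, $A_tA_t^\top\succeq\mu_AI$ and $|A_t|\le\ell_A$, with $\mu_A>0$. \hfill$\square$
\end{assumption}

We set $L=\ell_F+\ell_A$. The variational GNE and its multiplier form the unique zero $\omega_t^\star=\col(x_t^\star,\lambda_t^\star)$ of the KKT operator $\mc A_t(x,\lambda)=\col(F^t(x)+A_t^\top\lambda,\ b^t-A_tx)$. The online method of \cite{BBG} takes $K\ge1$ steps of size $\alpha>0$ per sample:
\begin{equation}\label{eq:alg}
\omega^{k+1}=\omega^k-\alpha\mc A_{t(k)}(\omega^k),\qquad t(k)=\lfloor k/K\rfloor .
\end{equation}

\begin{assumption}[Variation]\label{a:var}
For some $\delta\ge0$ and $\varepsilon\in[0,2]$, and all $t$:
(i) $|\omega_{t+1}^\star-\omega_t^\star|\le\delta$;
(ii) if $\varepsilon<2$, then $|(A_{t+1}-A_t)^\top v|\le\varepsilon|A_t^\top v|$ for all $v\in\R^m$. \hfill$\square$
\end{assumption}

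Thus $\varepsilon=0$ is the setting of \cite{BBG}, while $\varepsilon=2$ allows \emph{arbitrary} changes of the matrix. Condition (ii) holds, for example, if $|A_{t+1}-A_t|\le\varepsilon\sqrt{\mu_A}$.

\begin{definition}
The iteration \eqref{eq:alg} \emph{tracks} the equilibrium if, for some $C<\infty$ and all $\omega^0$, $\limsup_k|\omega^k-\omega^\star_{t(k)}|\le C\delta$. \hfill$\square$
\end{definition}

Our results are expressed via
\begin{equation}\label{eq:gamma}
\gamma=\frac{\varepsilon}{\sqrt{K^2-\varepsilon^2(K^2-1)/6}},\qquad \alpha_\star=\frac{\gamma^2}{2\mu_F}.
\end{equation}
Note that $\varepsilon\le\gamma K\le\sqrt3\,\varepsilon<4$.

\subsection{Error dynamics}

We will study the solutions $e^k=\col(u^k,v^k)\in\R^{n+m}$ of
\begin{equation}\label{eq:err}
\Delta u^k=-\alpha(f^k+A_{t(k)}^\top v^k),\qquad \Delta v^k=\alpha A_{t(k)}u^k .
\end{equation}
Let $\mc H$ be the set of matrices $H$ with $|H|\le\ell_F$ and $H+H^\top\succeq2\mu_FI$. For all $x,u$, there is $H\in\mc H$ with $F^t(x+u)-F^t(x)=Hu$. Indeed, for $u\neq0$, write the left-hand side as $au+w$ with $w\perp u$, and take $H=aI+(wu^\top-uw^\top)/|u|^2$.

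Hence the difference of two runs of \eqref{eq:alg} solves \eqref{eq:err} with $f^k=H_ku^k$, $H_k\in\mc H$. The tracking error $\omega^k-\omega^\star_{t(k)}$ solves a system of the same form, with a jump of size at most $\delta$ added at each time $tK$, $t\ge1$.

Since the coupling in \eqref{eq:err} is skew-symmetric,
\begin{equation}\label{eq:energy}
|e^{k+1}|^2-|e^k|^2=|\Delta e^k|^2-2\alpha\langle f^k,u^k\rangle .
\end{equation}
Moreover, the first equation in \eqref{eq:err} and $\sqrt{\mu_A}\le\ell_A$ give
\begin{equation}\label{eq:obs}
\alpha\sqrt{\mu_A}\,|e^k|\le|\Delta e^k|+\alpha(|f^k|+\ell_A|u^k|).
\end{equation}

\section{Equilibrium tracking with varying constraint matrices}\label{sec:track}

By \eqref{eq:energy}, the discretization adds the energy $\|\Delta e\|^2$, while monotonicity removes at least $2\alpha\mu_F\|u\|^2$. A single step can be expansive, for instance if $u^k=0$. We will show that over a whole trajectory $\|\Delta e\|$ is at most about $\gamma\|u\|$, which leads to the threshold $\alpha_\star$.

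This is an inequality of Markov--Bernstein type. Other inequalities of this type were applied to Euler discretizations of switched systems in \cite{PJ}. Our proof uses the summation by parts behind the classical bound $\|y'\|^2\le\|y\|\|y''\|$ \cite{HLP}. It also uses the fact that $u$ is nearly affine on short windows, as in the short-time analysis of hypocoercive flows \cite{AAC}.

\begin{lemma}\label{l:window}
Consider a solution of \eqref{eq:err} and a window $\mc K=\{j,\dots,j+M-1\}$ with $\alpha M\ell_A\le1$. Let
\[
E_{\mc K}=\|f\|_{\mc K}+\ell_A\|u\|_{\mc K},\qquad
g^k=f^k+A_{t(k)}^\top(v^k-v^j),\qquad
\hat u^k=u^j+\tfrac{k-j}{M}(u^{j+M}-u^j).
\]
\begin{enumerate}
\item[(i)] On $\mc K$, $\Delta u^k=-\alpha(A_{t(k)}^\top v^j+g^k)$, and $\|g\|_{\mc K}\le E_{\mc K}$.
\item[(ii)] If $A_{t(k)}$ is constant on $\mc K$, then $\|u-\hat u\|_{\mc K}\le\alpha ME_{\mc K}$ and $\|\Delta e\|_{\mc K}\le\|\Delta\hat u\|_{\mc K}+2\alpha E_{\mc K}$.
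\item[(iii)] $\frac{M^2-1}{12}\|\Delta\hat u\|_{\mc K}^2\le\|\hat u\|_{\mc K}^2=\frac{M+1}{2}|u^j|^2+\frac{M-1}{2}|u^{j+M}|^2-\frac{M^2-1}{6}\|\Delta\hat u\|_{\mc K}^2$. \hfill$\square$
\end{enumerate}
\end{lemma}
\begin{proof}
Taking partial sums on $\mc K$ multiplies $\|\cdot\|_{\mc K}$ by at most $M$. Thus $\|v-v^j\|_{\mc K}\le\alpha M\ell_A\|u\|_{\mc K}\le\|u\|_{\mc K}$, which gives (i).

In (ii), $\Delta(u-\hat u)=-\alpha(g-\bar g)$, where $\bar g$ is the mean of $g$ on $\mc K$. So $\|\Delta(u-\hat u)\|_{\mc K}\le\alpha E_{\mc K}$. Both claims follow, because $u^j=\hat u^j$ and $\|\Delta v\|_{\mc K}\le\alpha E_{\mc K}$.

In (iii), the left-hand side is the sum of the squared deviations of $\hat u$ from its mean. The equality follows by summing $|(1-a)y+ay'|^2=(1-a)|y|^2+a|y'|^2-a(1-a)|y'-y|^2$ over $a=0,\frac1M,\dots,\frac{M-1}{M}$.
\end{proof}

From now on, $c=2$ if $K=1$, and $c=30$ if $K\ge2$. The latter value is not optimized.

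\begin{lemma}\label{l:bern}
Let Assumptions \ref{a:A} and \ref{a:var}(ii) hold, and $c\alpha\ell_A\le1$. If $e$ and $f$ are square summable and satisfy \eqref{eq:err}, then, with $E=\|f\|+\ell_A\|u\|$,
\begin{equation}\label{eq:bern}
\|\Delta e\|\le\gamma\|u\|+c\alpha E+6\sqrt{\gamma+\alpha\ell_A}\,|e^0|.
\end{equation}
\hfill$\square$
\end{lemma}
\begin{proof}
For any partition of $\N$ into windows, $\sum_{\mc K}E_{\mc K}^2\le E^2$ by Minkowski's inequality. So the bounds of Lemma~\ref{l:window} can be summed over the windows.

\emph{Case 1: $\alpha K\ell_A>1$.} Then $c=30$ and $K>M_0:=\lfloor1/(\alpha\ell_A)\rfloor\ge30$. Split each sample into $\lceil K/M_0\rceil$ windows of nearly equal length. Their lengths $M$ lie in $[M_0/2,M_0]$, so $1/M\le3\alpha\ell_A$. Since $\sqrt{12/(M^2-1)}\le4/M$, Lemma~\ref{l:window} yields
\[
\|\Delta e\|_{\mc K}\le\tfrac4M(\|u\|_{\mc K}+\alpha ME_{\mc K})+2\alpha E_{\mc K}\le18\alpha E_{\mc K},
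\]
which implies \eqref{eq:bern}.

\emph{Case 2: $\alpha K\ell_A\le1$.} Take the samples as windows. Let $y_t=u^{tK}$ and $p_t=A_t^\top v^{tK}$, let $\bar g_t$ be the mean of $g$ on sample $t$, and set
\[
D=\|\Delta\hat u\|,\qquad Q=\alpha\sqrt K\|p\|,\qquad Y^2=K\sum_{t\ge1}|y_t|^2,\qquad \beta=\sqrt{\gamma+\alpha\ell_A}\,|e^0|.
\]
By Lemma~\ref{l:window}(ii) and (iii),
\begin{equation}\label{eq:Y}
\|\hat u\|\le\|u\|+\alpha KE,\qquad Y^2\le\|\hat u\|^2+\tfrac{K^2-1}{6}D^2\le3\|\hat u\|^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:D}
D\le\tfrac{\varepsilon}{K}Y+2\alpha\|g\|+\alpha\ell_A\sqrt{\|u\|Y}+\beta .
\end{equation}
If $\varepsilon=2$, this holds because $D=\|\Delta y\|/\sqrt K\le2Y/K+|y_0|/\sqrt K$ and $1/K\le\gamma$. If $\varepsilon<2$, multiply $y_{t+1}-y_t=-\alpha K(p_t+\bar g_t)$ by $-\alpha p_t$ and sum by parts:
\[
Q^2\le\alpha\langle p_0,y_0\rangle+\alpha\sum_{t\ge0}\langle p_{t+1}-p_t,y_{t+1}\rangle+\alpha\|g\|Q .
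\]
Here $p_{t+1}-p_t=(A_{t+1}-A_t)^\top v^{tK}+A_{t+1}^\top(v^{(t+1)K}-v^{tK})$, so $\|\Delta p\|\le\varepsilon\|p\|+\alpha\ell_A^2\sqrt K\|u\|$. Therefore
\[
Q^2\le\left(\tfrac\varepsilon KY+\alpha\|g\|\right)Q+\alpha^2\ell_A^2\|u\|Y+\beta^2 .
\]
Hence $Q\le\frac\varepsilon KY+\alpha\|g\|+\alpha\ell_A\sqrt{\|u\|Y}+\beta$, and \eqref{eq:D} follows from $D\le Q+\alpha\|g\|$.

If $K=1$, then $g=f$, $\hat u=u$ and $Y\le\|u\|$. So \eqref{eq:D} and $\|\Delta e\|\le D+\alpha\ell_A\|u\|$ give \eqref{eq:bern} with $c=2$.

For general $K$, \eqref{eq:Y} gives $\ell_AY\le2\sqrt3E$, hence $\ell_A\sqrt{\|u\|Y}\le2E$. Then \eqref{eq:Y} and \eqref{eq:D} imply
\[
D\le\psi(D)+4\alpha E+\beta,\qquad \psi(a):=\tfrac\varepsilon K\sqrt{\|\hat u\|^2+\tfrac{K^2-1}{6}a^2}.
\]
The function $\psi$ is Lipschitz with constant $\varepsilon/\sqrt6<5/6$, and $\gamma\|\hat u\|$ is its fixed point by \eqref{eq:gamma}. Thus $D\le\gamma\|\hat u\|+24\alpha E+6\beta$. We conclude by $\gamma\|\hat u\|\le\gamma\|u\|+4\alpha E$ and $\|\Delta e\|\le D+2\alpha E$.
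\end{proof}

To pass from square summability to tracking, we use a quantitative form of Datko's argument \cite{Datko}.

\begin{lemma}\label{l:datko}
Consider a family of linear time-varying systems that is closed under time shifts by $K$. Suppose that all solutions satisfy $|\zeta^k|\le C_1|\zeta^j|$ for $j\le k$, and $\|\zeta\|^2\le\tau|\zeta^0|^2$. Then the solutions converge linearly to zero. If jumps of size at most $\delta$ are added at the times $tK$, then
$\limsup_k|\zeta^k|\le2C_1(1+4C_1^2\tau/K)\delta$. \hfill$\square$
\end{lemma}
\begin{proof}
Without jumps, $k|\zeta^k|^2\le C_1^2\tau|\zeta^0|^2$. So the norm is at least halved every $T=\lceil4C_1^2\tau/K\rceil$ samples. A jump that occurred $j$ samples earlier contributes at most $C_12^{-\lfloor j/T\rfloor}\delta$, and these terms sum to $2C_1T\delta$.
\end{proof}

\begin{theorem}[Tracking in full-decision information]\label{t:track}
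Let Assumptions \ref{a:F}--\ref{a:var} hold, and suppose that, for some $\eta\in(0,1)$,
\begin{equation}\label{eq:cond}
\Gamma:=\gamma+c\alpha L\le(1-\eta)\sqrt{2\alpha\mu_F}.
\end{equation}
Then, for any $\omega^0$, the iteration \eqref{eq:alg} satisfies
\begin{equation}\label{eq:bound}
\limsup_{k\to\infty}|\omega^k-\omega^\star_{t(k)}|\le C_\eta\left(1+\frac{\Gamma^2}{\alpha^3K\mu_F\mu_A}\right)\delta,
\end{equation}
where $C_\eta$ depends only on $\eta$. If $\delta=0$, the convergence is linear. \hfill$\square$
\end{theorem}
\begin{proof}
By \eqref{eq:cond}, $c^2\alpha L^2<2\mu_F$. Hence $c\alpha L<1$, $\alpha\ell_A^2<\mu_F$ and $2\alpha\mu_F\le\Gamma<1$. We apply Lemma~\ref{l:datko} to the family of all systems \eqref{eq:err} with $f^k=H_ku^k$, $H_k\in\mc H$, and $(A_t)$ as in Assumptions \ref{a:A} and \ref{a:var}(ii).

Suppose first that, from some time on, $A_t$ is constant and $H_k=\mu_FI$. By a singular value decomposition, the eigenvalues of the resulting iteration matrix are $1-\alpha z$, where either $z=\mu_F$, or $z^2-\mu_Fz+a^2=0$ for a singular value $a$. The real ones lie in $(0,1)$. The others have squared modulus $1-\alpha\mu_F+\alpha^2a^2<1$. Thus $e$ is square summable, and Lemma~\ref{l:bern} gives $\|\Delta e\|\le\Gamma\|u\|+6\sqrt\Gamma|e^0|$. Summing \eqref{eq:energy}, we get
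\[
\sqrt{2\alpha\mu_F}\,\|u\|\le|e^0|+\|\Delta e\|\le\Gamma\|u\|+7|e^0| .
\]
By \eqref{eq:cond} and $\Gamma\ge2\alpha\mu_F$, it follows that
\[
\|u\|\le\frac{7|e^0|}{\eta\sqrt{2\alpha\mu_F}},\qquad \|\Delta e\|\le\frac{13\,\Gamma|e^0|}{\eta\sqrt{2\alpha\mu_F}} .
\]
Then \eqref{eq:energy} and \eqref{eq:obs} give, respectively,
\begin{equation}\label{eq:two}
\sup_k|e^k|\le\frac{14}{\eta}|e^0|,\qquad \|e\|^2\le\frac{200\,\Gamma^2}{\eta^2\alpha^3\mu_F\mu_A}|e^0|^2 .
\end{equation}

On any finite horizon, every system in the family coincides with one of the type just considered. So \eqref{eq:two} holds for the whole family. Finally, from any time $j$ to the next multiple of $K$, a solution is an initial segment of a solution with constant $A_t$. Applying \eqref{eq:two} twice yields $|e^k|\le(14/\eta)^2|e^j|$ for all $j\le k$, and Lemma~\ref{l:datko} concludes the proof.
\end{proof}

\section{Divergence for small step sizes}\label{sec:div}

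The leading terms in the proof of Lemma~\ref{l:bern} are tight when $u$ travels along a regular polygon. This suggests the following game, with two scalar agents and $\varepsilon\in(0,2]$:
\begin{equation}\label{eq:ex}
J_i^t(x)=\tfrac{\mu_F}{2}x_i^2,\qquad A_t=\ell_A[\cos\Omega t\ \ \sin\Omega t],\qquad b^t=0,\qquad \Omega=2\arcsin(\varepsilon/2).
\end{equation}
It satisfies Assumptions \ref{a:F}--\ref{a:var} with $\mu_A=\ell_A^2$, $\omega_t^\star=0$ and $\delta=0$.

\begin{theorem}[Divergence]\label{t:div}
Suppose that $\sqrt{2\alpha\mu_F}<\gamma-30\alpha L$, or that $K=1$ and $\alpha<\alpha_\star$. Then, for the game \eqref{eq:ex}, the iteration \eqref{eq:alg} diverges exponentially from every $\omega^0$ outside a plane of $\R^3$. \hfill$\square$
\end{theorem}
\begin{proof}
Let $R$ be the planar rotation by $\Omega$, $\hat R=\diag(R,1)$, and
\[
\Phi=\begin{bmatrix}1-\alpha\mu_F&0&-\alpha\ell_A\\0&1-\alpha\mu_F&0\\ \alpha\ell_A&0&1\end{bmatrix},\qquad \Psi=\hat R^{-1}\Phi^K .
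\]
The iteration matrix during sample $t$ is $\hat R^t\Phi\hat R^{-t}$, so $\hat R^{-t}\omega^{tK}=\Psi^t\omega^0$. It suffices to show that $\det(I-\Psi)<0$, since $\Psi$ then has a real eigenvalue larger than $1$. For $K=1$,
\begin{equation}\label{eq:det}
\det(I-\Psi)=\det(\hat R-\Phi)=\alpha^2\ell_A^2(\alpha\mu_F-\varepsilon^2/2),
\end{equation}
which is negative for $\alpha<\alpha_\star$.

Under the other hypothesis, $\alpha KL<\gamma K/30<\varepsilon/17$. Hence
\begin{equation}\label{eq:near}
|\Phi^k-I|\le\exp(\varepsilon/17)-1\le\varepsilon/10\le1/5\qquad(0\le k\le K).
\end{equation}
Along $\Phi^k\col(1,0,0)$, $k\le K$, the first coordinate is therefore positive. So the third is nonnegative, and the first strictly decreases. It follows that the upper left $2\times2$ block of $\Phi^K$ is diagonal with diagonal entries in $(0,1)$. The corresponding block $\Psi_{uu}$ of $\Psi$ has norm less than $1$, and $\det(I-\Psi_{uu})>0$.

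Consequently, there is a unique $u^0$ such that $e^k=\Phi^k\col(u^0,1)$ satisfies $u^K=Ru^0$. By the Schur complement formula,
\[
\det(I-\Psi)=\det(I-\Psi_{uu})\,(1-v^K).
\]
It remains to prove that $v^K>1$. By \eqref{eq:near}, $\varepsilon|u^0|=|u^K-u^0|\le\varepsilon|e^0|/10$. Thus $|e^0|\le2$ and $|v^K-1|\le2/5$, so $v^K>0$.

On $\mc K=\{0,\dots,K-1\}$, we have $\|\Delta\hat u\|_{\mc K}^2=\varepsilon^2|u^0|^2/K$ and $|u^K|=|u^0|$. The equality in Lemma~\ref{l:window}(iii) then reads $\|\Delta\hat u\|_{\mc K}=\gamma\|\hat u\|_{\mc K}$. Since $\Delta\hat u$ is the mean of $\Delta u$, Lemma~\ref{l:window}(ii) gives
\[
\|\Delta e\|_{\mc K}\ge\gamma\|\hat u\|_{\mc K}\ge\gamma(1-\alpha KL)\|u\|_{\mc K}\ge(\gamma-4\alpha L)\|u\|_{\mc K}.
\]
Also $\Delta e^0\neq0$, as $I-\Phi$ is invertible. Therefore, by \eqref{eq:energy},
$(v^K)^2-1=\|\Delta e\|_{\mc K}^2-2\alpha\mu_F\|u\|_{\mc K}^2>0$.
\end{proof}

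By \eqref{eq:obs}, the decisions are unbounded too, and not only the multiplier.

We can now answer our question. Fix $\mu_F,\ell_F,\ell_A,K$ and $\varepsilon>0$. Call $\alpha$ \emph{safe} if \eqref{eq:alg} tracks the equilibrium for all games, of any size, that satisfy Assumptions \ref{a:F}--\ref{a:var} for some $\mu_A$ and $\delta$.

\begin{corollary}[Smallest safe step size]\label{c:sharp}
Let $\kappa=\gamma L/\mu_F$.
\begin{enumerate}
\item[(i)] If $\kappa<1/60$, then safe step sizes exist, and their infimum $\alpha_{\min}$ satisfies
\[
(1-15\kappa)^2\alpha_\star\le\alpha_{\min}\le(1+60\kappa)^2\alpha_\star .
\]
\item[(ii)] If $\kappa\ge184$, then no step size is safe. \hfill$\square$
\end{enumerate}
\end{corollary}
\begin{proof}
(i) For $\alpha=r^2\alpha_\star$, we have $\sqrt{2\alpha\mu_F}=r\gamma$ and $30\alpha L=15r^2\kappa\gamma$. So Theorem~\ref{t:track} applies for $r=1+60\kappa<2$, and Theorem~\ref{t:div} applies for all $0<r<1-15\kappa$.

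(ii) A safe step size gives convergence in time-invariant games. For $F(x)=\mu_Fx$ and $A=\ell_A$ in dimension one, the iteration matrix has determinant $1-\alpha\mu_F+\alpha^2\ell_A^2$. Hence $\alpha\ell_A^2<\mu_F$. Next, add two unconstrained scalar agents whose pseudo-gradient is $\mu_FI$ plus a skew-symmetric matrix, with total norm $\ell_F$. They contribute eigenvalues of squared modulus $1-2\alpha\mu_F+\alpha^2\ell_F^2$, so $\alpha\ell_F^2<2\mu_F$. Thus $\alpha L^2<6\mu_F$, and Theorem~\ref{t:div} forces $\gamma\le\sqrt{2\alpha\mu_F}+30\alpha L<184\mu_F/L$.
\end{proof}

In particular, $\alpha_{\min}/\alpha_\star\to1$ as $\varepsilon/K\to0$. For one iteration per sample and slow drift, $\alpha_{\min}\sim\varepsilon^2/(2\mu_F)$. For arbitrary changes and large $K$, $\alpha_{\min}\sim6/(\mu_FK^2)$. The corollary also identifies the lower bound on $K$ anticipated in \cite[Rem.~2]{BBG}: the least $K$ that admits a safe step size is $\max\{1,\varepsilon L/\mu_F\}$, up to universal factors.

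\begin{remark}\label{r:fix}
The sign of \eqref{eq:det} is not affected by a different dual step size, nor by an augmented Lagrangian term. These only change the entries $(3,1)$ and $(1,1)$ of $\Phi$. The cause of divergence is that the two updates are simultaneous. If the dual update uses $x^{k+1}$, then the right-hand side of \eqref{eq:energy} becomes
\[
-2\alpha\langle f^k,u^k\rangle+\alpha^2\big(|f^k|^2+|A_{t(k)}u^{k+1}|^2-|A_{t(k)}^\top v^k|^2\big),
\]
and each step is a Euclidean contraction for small $\alpha$. This cancellation is known for static optimization \cite{AS}. \hfill$\square$
\end{remark}

\section{Arbitrary switching within a set of matrices}\label{sec:hull}

Corollary~\ref{c:sharp} is a worst case over all matrices. Suppose now that $A_t$ switches arbitrarily within a given compact set $\mc M$ of matrices that satisfy Assumption~\ref{a:A}. The decisive quantity is
\[
s=\min\{|A^\top v| : A\in\conv\mc M,\ |v|=1\},
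\]
which is positive if and only if every matrix in $\conv\mc M$ has full row rank. As in \cite{MN}, it enters through time averages of the coupling matrix.

\begin{lemma}\label{l:hull}
Let $A_t\in\mc M$ for all $t$, and $s>0$. Then Lemma~\ref{l:bern} holds with $(\gamma,c)$ replaced by $(0,10\ell_A/s)$, without Assumption~\ref{a:var}(ii). \hfill$\square$
\end{lemma}
\begin{proof}
Partition $\N$ into windows of length $M=\lfloor1/(\alpha\ell_A)\rfloor\ge10$, ignoring the samples. Then $\sqrt{12/(M^2-1)}\le4\alpha\ell_A$. On a window $\mc K$ that starts at $j$, let $y^k=u^j-\alpha\sum_{i=j}^{k-1}A_{t(i)}^\top v^j$. By Lemma~\ref{l:window}(i), $\|y\|_{\mc K}\le\|u\|_{\mc K}+\alpha ME_{\mc K}\le2E_{\mc K}/\ell_A$. By the definition of $s$, $|y^k-y^i|\ge\alpha s|k-i||v^j|$. Hence
\[
\|y\|_{\mc K}^2\ge\frac1M\sum_{i,k\in\mc K,\ i<k}|y^k-y^i|^2\ge\alpha^2s^2|v^j|^2\,\frac{M(M^2-1)}{12}.
\]
Therefore $s\sqrt M|v^j|\le8E_{\mc K}$, and $\|\Delta e\|_{\mc K}\le\alpha\ell_A\sqrt M|v^j|+2\alpha E_{\mc K}\le10(\ell_A/s)\alpha E_{\mc K}$.
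\end{proof}

For the converse, we use \cite[Lem.~1, Th.~1]{BBG} in the following form. For a fixed $A$ of full row rank, there are a weighted Euclidean norm and constants $c_1,\alpha_1>0$, depending only on $A,\mu_F,\ell_F$, such that
\begin{equation}\label{eq:BBG}
I-\alpha\begin{bmatrix}H&A^\top\\-A&0\end{bmatrix}\quad\text{has induced norm at most }1-c_1\alpha,\quad\text{for all }H\in\mc H,\ 0<\alpha\le\alpha_1 .
\end{equation}

\begin{theorem}[Convex hull criterion]\label{t:hull}
\leavevmode
\begin{enumerate}
\item[(i)] Let $s>0$, $K\ge1$ and $0<\alpha<\mu_Fs^2/(50\ell_A^2L^2)$. Then \eqref{eq:alg} tracks the equilibrium for all games with $A_t\in\mc M$ that satisfy Assumptions \ref{a:F} and \ref{a:var}(i).
\item[(ii)] Let $s=0$. Then there are a sequence $(A_t)$ in $\mc M$ and a constant $c_0=c_0(\mc M,\mu_F,\ell_F)>0$ with the following property. If $\alpha K^2\le c_0$, then for \emph{all} costs that satisfy Assumption~\ref{a:F} and all $(b^t)$, the tracking error is unbounded for almost every $\omega^0$. \hfill$\square$
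\end{enumerate}
\end{theorem}
\begin{proof}
(i) The proof of Theorem~\ref{t:track} applies to the family of systems with $A_t\in\mc M$, with Lemma~\ref{l:hull} in place of Lemma~\ref{l:bern}. It gives \eqref{eq:bound} with $\Gamma=10\alpha L\ell_A/s<\sqrt{2\alpha\mu_F}$.

(ii) Let $\bar A=\sum_{i=1}^r\pi_iA^{(i)}$ be a rank deficient convex combination of elements of $\mc M$. At sample $t$, choose an $A^{(i)}$ that maximizes $(t+1)\pi_i-\nu_i(t)$, where $\nu_i(t)$ counts its earlier uses. These quantities sum to $1$, so the maximum is positive. By induction, the numbers $t\pi_i-\nu_i(t)$ all exceed $-1$. As they sum to zero, their absolute values sum to at most $2r$. Hence
\[
S_k:=\alpha\sum_{j<k}\begin{bmatrix}0&(A_{t(j)}-\bar A)^\top\\ \bar A-A_{t(j)}&0\end{bmatrix}
\quad\text{satisfies}\quad |S_k|\le\beta:=2r\ell_A\alpha K .
\]
Note that $\alpha$, $\beta$ and $\beta^2/\alpha$ are all at most a constant times $c_0$.

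Fix $0\ne\bar v\in\ker\bar A^\top$, and let $e$ be the difference of two runs such that $e^0$ is a nonzero multiple of $\col(0,\bar v)$. The standard averaging transformation $z^k=(I+S_k)e^k$ gives
\[
z^{k+1}=(I-\alpha\bar{\mc A}_k)z^k+d^k,\qquad
\bar{\mc A}_k=\begin{bmatrix}H_k&\bar A^\top\\-\bar A&0\end{bmatrix},\qquad
d^k=\alpha\bar{\mc A}_kS_ke^k+S_{k+1}\Delta e^k,
\]
with $|d^k|\le2\alpha\beta L|e^k|$. The orthogonal projection onto $\R^n\times\operatorname{range}\bar A$ commutes with $\bar{\mc A}_k$. Let $w^k$ be the projection of $z^k$, so $w^0=0$. On this subspace \eqref{eq:BBG} applies, because $\bar A$ maps onto its range. (If $\bar A=0$, the same bound is immediate for $I-\alpha H$.)

We prove by induction that $|e^k|$ increases. If $|e^0|\le\dots\le|e^k|$, summing a geometric series gives $|u^k|\le|w^k|+\beta|e^k|\le C\beta|e^k|$, where $C$ depends only on $\mc M,\mu_F,\ell_F$. For small $c_0$, \eqref{eq:obs} then gives $|\Delta e^k|\ge\alpha\sqrt{\mu_A}|e^k|/2$, and \eqref{eq:energy} gives
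\[
|e^{k+1}|^2\ge\left(1+\tfrac14\alpha^2\mu_A-2\alpha\ell_FC^2\beta^2\right)|e^k|^2\ge\left(1+\tfrac18\alpha^2\mu_A\right)|e^k|^2 .
\]
This closes the induction and shows that the two runs separate exponentially. So each line parallel to $\col(0,\bar v)$ contains at most one initial condition with bounded tracking error. The claim follows by Fubini's theorem.
\end{proof}

The scaling in (ii) cannot be improved for any set $\mc M$. Indeed, Theorem~\ref{t:track} with $\varepsilon=2$ gives tracking for all sufficiently small $\alpha$ with $\alpha K^2\ge7/\mu_F$.

\begin{remark}\label{r:metric}
Part (i) cannot be obtained from strong monotonicity in a common weighted norm. Suppose that all the KKT operators are strongly monotone for one weight $P$. Testing on differences $\col(0,v)$ shows that the lower left block $Z$ of $P$ satisfies $v^\top ZA^\top v>0$ for all $A\in\mc M$ and $v\ne0$. This is the condition of \cite[Rem.~2]{BBG}. It implies $s>0$, but the converse fails for
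\[
\mc M=\left\{\begin{bmatrix}a_1&a_2\\-a_3&a_4\end{bmatrix}: a\in[1,11]^4\right\}.
\]
This set is convex and its matrices have positive determinant, so $s>0$. It is invariant under $a\mapsto(a_4,a_3,a_2,a_1)$ and $a\mapsto(a_2,a_1,a_4,a_3)$. Both maps have the form $A\mapsto UAV$ with $U,V$ orthogonal, so they also preserve the convex set of admissible $Z$. By averaging, if this set were nonempty, it would contain a multiple of $Z_0=\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$. But for $a=(1,11,1,1)$, the form $v^\top Z_0A^\top v=12v_1^2+10v_1v_2+2v_2^2$ is indefinite. \hfill$\square$
\end{remark}

\section{Partial-decision information}\label{sec:partial}

We now remove the coordinator that is implicit in \eqref{eq:alg}. Let the game be aggregative: $J_i^t=J_i^t(x_i,\sigma^t(x))$, with $\sigma^t(x)=\frac1N\sum_i\phi_i^t(x_i)$ and differentiable $J_i^t,\phi_i^t$. Define
\[
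\bs F_i^t(x_i,\bs\sigma_i)=\nabla_{x_i}J_i^t(x_i,\bs\sigma_i)+\tfrac1N[D\phi_i^t(x_i)]^\top\nabla_{\bs\sigma_i}J_i^t(x_i,\bs\sigma_i),
\]
which is the $i$-th block of $F^t(x)$ when $\bs\sigma_i=\sigma^t(x)$. Let $\phi^t(x)=\col((\phi_i^t(x_i))_{i\in\mc I})$, and let $\bs r_t^\star=\col((A_{i,t}x_{i,t}^\star-b_i^t)_{i\in\mc I})$ collect the local residuals at equilibrium.

\begin{assumption}[Communication and local data]\label{a:net}
The weight matrix $W=[w_{i,j}]$ of the communication graph is doubly stochastic, and $\theta=|W-\frac1N\bs1\bs1^\top|<1$. The maps $\phi_i^t$ and $\bs F_i^t(x_i,\cdot)$ are $\ell_\sigma$-Lipschitz. For all $t$ and $x$, $|\phi^{t+1}(x)-\phi^t(x)|\le\delta$ and $|\bs r_{t+1}^\star-\bs r_t^\star|\le\delta$. \hfill$\square$
\end{assumption}

Algorithm~\ref{alg} is the fully-distributed method of \cite[Alg.~3]{BBG}, written with a single time index, and with the residual estimate corrected for the change of the matrix.

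\begin{algorithm}[h]
\caption{Fully-distributed GNE tracking}\label{alg}
\emph{Initialization:} for all $i\in\mc I$, choose $x_i^0,\bs\lambda_i^0$; set $\bs\sigma_i^0=\phi_i^0(x_i^0)$ and $\bs r_i^0=A_{i,0}x_i^0-b_i^0$.

\emph{Iteration:} for all $k\in\N$ and $i\in\mc I$, with $t=t(k)$ and $t'=t(k+1)$,
\begin{align*}
x_i^{k+1}&=x_i^k-\alpha\big(\bs F_i^t(x_i^k,\bs\sigma_i^k)+A_{i,t}^\top\bs\lambda_i^k\big)\\
\bs\lambda_i^{k+1}&=\textstyle\sum_jw_{i,j}\bs\lambda_j^k+\alpha N\bs r_i^k\\
\bs\sigma_i^{k+1}&=\textstyle\sum_jw_{i,j}\bs\sigma_j^k+\phi_i^{t'}(x_i^{k+1})-\phi_i^t(x_i^k)\\
\bs r_i^{k+1}&=\textstyle\sum_jw_{i,j}\bs r_j^k+(A_{i,t'}x_i^{k+1}-b_i^{t'})-(A_{i,t}x_i^k-b_i^t)
\end{align*}
\end{algorithm}

\begin{theorem}[Tracking in partial-decision information]\label{t:dist}
Let Assumptions \ref{a:F}--\ref{a:net} hold.
\begin{enumerate}
\item[(i)] There is $c'$, depending only on $N,\theta,\ell_F,\ell_A,\ell_\sigma$, such that, if $\Gamma:=\gamma+c'\alpha L\le(1-\eta)\sqrt{2\alpha\mu_F}$ with $\eta\in(0,1)$, then
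\[
\limsup_{k\to\infty}|\col(x^k,\bs\lambda_i^k)-\omega_{t(k)}^\star|\le C'\left(1+\frac{\Gamma^2}{\alpha^3K}\right)\delta\qquad(i\in\mc I),
\]
where $C'$ does not depend on $\alpha,K,\varepsilon,\delta$.
\item[(ii)] Under the hypotheses of Theorem~\ref{t:div}, for every $N$ and $W$ there is a game with $\delta=0$ on which Algorithm~\ref{alg} has exponentially divergent runs. \hfill$\square$
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We use bars for averages over the agents, and tildes for stacked deviations from the average. Let $\Pi=(I-\frac1N\bs1\bs1^\top)\otimes I$, $\tilde W=(W-\frac1N\bs1\bs1^\top)\otimes I$ and $\bs A_t=\diag((A_{i,t})_{i\in\mc I})$, and write $t=t(k)$. By induction, $\bar{\bs\sigma}^k=\sigma^t(x^k)$ and $N\bar{\bs r}^k=A_tx^k-b^t$. Set
\[
u^k=x^k-x_t^\star,\qquad v^k=\bar{\bs\lambda}^k-\lambda_t^\star,\qquad \rho^k=\tilde{\bs r}^k-\Pi\bs A_tu^k,\qquad \zeta=\col(e,\tilde{\bs\sigma},\rho,\tilde{\bs\lambda}).
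\]
Up to jumps of size at most $3\delta$ at the multiples of $K$, $\zeta$ solves the linear system formed by \eqref{eq:err} and
\begin{equation}\label{eq:filters}
\begin{aligned}
f^k&=H_ku^k+h^k,\qquad h^k=G_k\tilde{\bs\sigma}^k+G_k'\tilde{\bs\lambda}^k,\\
\tilde{\bs\sigma}^{k+1}&=\tilde W\tilde{\bs\sigma}^k-\alpha G_k''(f^k+A_t^\top v^k),\\
\rho^{k+1}&=\tilde W\rho^k+(\tilde W-\Pi)\bs A_tu^k,\\
\tilde{\bs\lambda}^{k+1}&=\tilde W\tilde{\bs\lambda}^k+\alpha N(\rho^k+\Pi\bs A_tu^k),
\end{aligned}
\end{equation}
for some $H_k\in\mc H$ and some matrices with $|G_k|,|G_k''|\le\ell_\sigma$ and $|G_k'|\le\ell_A$. We verify the hypotheses of Lemma~\ref{l:datko} for the family of all such systems. As in Theorem~\ref{t:track}, we may suppose that eventually $A_t$ is constant, $H_k=\mu_FI$, $G_k=0$ and $G_k'=0$. Then $\zeta$ is square summable for small $\alpha$.

Below, $C$ denotes constants that depend only on $N,\theta,\ell_F,\ell_A,\ell_\sigma$. The hypothesis implies $\alpha L^2<2\mu_F/c'^2$, so $\alpha$ is as small as needed if $c'$ is large. Since $|\tilde W|=\theta<1$, and the input of $\tilde{\bs\sigma}$ is $G_k''\Delta u^k$,
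\[
\|\tilde{\bs\sigma}\|\le C(\|\Delta e\|+|\zeta^0|),\qquad
\|\rho\|\le C(\|u\|+|\zeta^0|),\qquad
\|\tilde{\bs\lambda}\|\le C(\alpha\|u\|+|\zeta^0|).
\]
Thus $\|h\|\le C(\|\Delta e\|+\alpha\|u\|+|\zeta^0|)$. Insert this in \eqref{eq:bern} and absorb $C\alpha\|\Delta e\|$ in the left-hand side:
\[
\|\Delta e\|\le(\gamma+C\alpha)\|u\|+C\sqrt{\gamma+\alpha}\,|\zeta^0| .
\]
Summing \eqref{eq:energy} gives
\[
2\alpha\mu_F\|u\|^2\le|e^0|^2+\|\Delta e\|^2+2\alpha\|h\|\|u\|\le\big(|\zeta^0|+\|\Delta e\|+C\alpha\|u\|\big)^2 .
\]
Hence $\sqrt{2\alpha\mu_F}\|u\|\le\Gamma\|u\|+C|\zeta^0|$ for $c'$ large enough. Let $C'$ denote constants that may also depend on $\eta,\mu_F,\mu_A$. As $\alpha L\le\Gamma\le\sqrt{2\alpha\mu_F}$, we obtain
\[
\|u\|\le C'\alpha^{-1/2}|\zeta^0|,\qquad \|\Delta e\|\le C'\Gamma\alpha^{-1/2}|\zeta^0|,\qquad \|h\|\le C'|\zeta^0| .
\]
Now \eqref{eq:energy} gives $\sup_k|e^k|\le C'|\zeta^0|$, and \eqref{eq:filters} extends this bound to $\zeta$. By \eqref{eq:obs} and the bounds above, $\|\zeta\|^2\le C'\Gamma^2\alpha^{-3}|\zeta^0|^2$. Arbitrary initial times are handled as in Theorem~\ref{t:track}, and Lemma~\ref{l:datko} gives the claim.

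(ii) Take $x_i\in\R^2$, $J_i^t=\frac{\mu_F}2|x_i|^2$, $\phi_i^t=0$, $b_i^t=0$, and let each $A_{i,t}$ be the matrix in \eqref{eq:ex} divided by $\sqrt N$. If all the agents start from the same state, their states remain equal. Then $\col(\sqrt Nx_i^k,\bs\lambda_i^k)$ follows \eqref{eq:alg} for the game \eqref{eq:ex}, and Theorem~\ref{t:div} applies.
\end{proof}

As in Corollary~\ref{c:sharp}(i), the smallest step size that guarantees tracking is again $\alpha_\star(1+O(\varepsilon/K))$. The network enters only the error term. If $A_t\in\mc M$ and $s>0$, the same proof with Lemma~\ref{l:hull} gives tracking for every $K$ and all small $\alpha$.

\section{Numerical example}

We evaluate the bounds for $\mu_F=\ell_F=\ell_A=1$ and $K=1$. If the game \eqref{eq:ex} is frozen at any sample, the iteration converges for all $\alpha\in(0,1)$. If its constraint rotates, the iteration diverges for all $\alpha<\varepsilon^2/2$. On the other hand, Theorem~\ref{t:track} guarantees tracking in every game with these constants if $\varepsilon+4\alpha<\sqrt{2\alpha}$. The following values are computed from these two formulas.

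\begin{center}
\begin{tabular}{ccc}
\toprule
$\varepsilon$ & divergence for $\alpha$ below & tracking for $\alpha$ in\\
\midrule
$10^{-1}$ & $5\cdot10^{-3}$ & $[9.60\cdot10^{-3},\ 0.065]$\\
$10^{-2}$ & $5\cdot10^{-5}$ & $[5.22\cdot10^{-5},\ 0.119]$\\
$10^{-3}$ & $5\cdot10^{-7}$ & $[5.03\cdot10^{-7},\ 0.124]$\\
\bottomrule
\end{tabular}
\end{center}

For a drift of one percent per sample, the smallest safe step size is thus determined to within five percent. At the other extreme, for $\varepsilon=2$, the matrix $\Psi$ has the eigenvalue $\frac12\big(\alpha+\sqrt{(2-\alpha)^2+4\alpha^2}\big)>1$, so the iteration diverges for every $\alpha>0$.

\section{Conclusion}

When the constraint matrix of a strongly monotone game varies in time, reducing the step size can destabilize online primal-dual GNE seeking. To leading order, the threshold depends only on the relative drift, the number of iterations per sample and the monotonicity constant, with or without a coordinator. For switching within a given set, the threshold is absent exactly when no convex combination of the matrices loses rank.

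When some convex combination does lose rank, we have found the order $K^{-2}$ of the threshold for each set, but its constant only in the worst case. The constant for a given set remains open, as does the effect of local and inequality constraints.

\begin{thebibliography}{99}
\bibitem{BBG} M. Bianchi, E. Benenati, and S. Grammatico, ``Linear convergence in time-varying generalized Nash equilibrium problems,'' arXiv:2304.09593, 2023.
\bibitem{QuLi} G. Qu and N. Li, ``On the exponential stability of primal-dual gradient dynamics,'' arXiv:1803.01825, 2018.
\bibitem{CJB} P. Cisneros-Velarde, S. Jafarpour, and F. Bullo, ``Distributed and time-varying primal-dual dynamics via contraction analysis,'' arXiv:2003.12665, 2020.
\bibitem{Davydov} A. Davydov, V. Centorrino, A. Gokhale, G. Russo, and F. Bullo, ``Time-varying convex optimization: A contraction and equilibrium tracking approach,'' arXiv:2305.15595, 2023.
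\bibitem{VC} M. Vaquero and J. Cort\'es, ``On the regularization of primal-dual dynamics in time-dependent nonconvex optimization,'' arXiv:2610.19916, 2026.
\bibitem{Tang} Y. Tang, E. Dall'Anese, A. Bernstein, and S. Low, ``Running primal-dual gradient method for time-varying nonconvex problems,'' arXiv:1812.00613, 2018.
\bibitem{MN} A. P. Morgan and K. S. Narendra, ``On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$,'' \emph{SIAM J. Control Optim.}, vol.~15, 1977.
\bibitem{RK} B. Riedle and P. Kokotovi\'c, ``A stability-instability boundary for disturbance-free slow adaptation with unmodeled dynamics,'' \emph{IEEE Trans. Autom. Control}, vol.~30, 1985.
\bibitem{KRP} P. Kokotovi\'c, B. Riedle, and L. Praly, ``On a stability criterion for continuous slow adaptation,'' \emph{Systems \& Control Letters}, vol.~6, pp.~7--14, 1985.
\bibitem{BFS} E.-W. Bai, L.-C. Fu, and S. S. Sastry, ``Averaging analysis for discrete time and sampled data adaptive systems,'' Memo. UCB/ERL M86/67, University of California, Berkeley, 1986.
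\bibitem{Feng} Y. Feng, H. Fu, Q. Hu, P. Li, I. Panageas, B. Peng, and X. Wang, ``On the last-iterate convergence in time-varying zero-sum games: Extra gradient succeeds where optimism fails,'' arXiv:2310.02604, 2023.
\bibitem{PJ} V. Protasov and R. Jungers, ``Is switching systems stability harder for continuous time systems?'' in \emph{Proc. IEEE Conf. Decision and Control}, 2013.
\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}. Cambridge University Press, 1934.
\bibitem{AAC} F. Achleitner, A. Arnold, and E. A. Carlen, ``The hypocoercivity index for the short time behavior of linear time-invariant ODE systems,'' arXiv:2109.10784, 2021.
\bibitem{Datko} R. Datko, ``Uniform asymptotic stability of evolutionary processes in a Banach space,'' \emph{SIAM J. Math. Anal.}, vol.~3, 1972.
\bibitem{AS} S. A. Alghunaim and A. H. Sayed, ``Linear convergence of primal-dual gradient methods and their performance in distributed optimization,'' \emph{Automatica}, vol.~117, 2020.
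\end{thebibliography}
\end{document}
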